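# Faster Algorithms for Optimal Recharging of Electric Vehicles along a Fixed Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

An electric vehicle follows a fixed path through $n$ charging stations, with known positive energy consumption between them. Each stop incurs a fixed cost and a charging cost that depends on the battery level. Sweda, Dolinskaya, and Klabjan compute an optimal recharging policy for identical stations with convex charging costs in $O(n^2)$ time. We reduce this to $O(n)$ and then treat stations that differ in both costs. For convex piecewise linear cost curves with $K$ pieces and common breakpoints, we find an optimal policy in $O(nK\log(2K)\log^2(nK))$ time, which is nearly linear in the input size. For arbitrary nondecreasing piecewise linear curves with $N$ pieces in total, we need $O(N\sqrt n\log N)$ time. Common breakpoints matter: if each station has its own overcharging threshold, an $O(n^c)$ algorithm would solve the minimum-weight triangle problem on $m$ vertices in $O(m^{2c})$ time. We also give a $(1+\varepsilon)$-approximation, nearly linear in $n$, for convex curves whose marginal costs are positive, of bounded ratio, and invertible in constant time.

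*Keywords:* electric vehicles; recharging policies; lot sizing; dynamic programming; fine-grained complexity

## 1 Introduction

A battery charges more slowly, and wears faster, as it approaches capacity. The driver of an electric vehicle (EV) therefore faces a tradeoff on a long trip: frequent stops waste time, while infrequent stops force the battery into its expensive range. Differences among stations complicate the choice, because it can pay to enter that range at a fast charger in order to buy less at a slow one.

Sweda, Dolinskaya, and Klabjan (2017) formulated this tradeoff for a fixed path. Their main result is an $O(n^2)$ algorithm for $n$ identical stations. They also outline a backward recursion for nonhomogeneous stations, with a stated bound of $O(n^2)$, whose candidate charging amounts come from possibly nonconvex one-dimensional minimizations.

This paper breaks the quadratic bound. Throughout, consumption is deterministic and positive, stations lie on the path, and stopping costs are nonnegative and may depend on the station. Our contributions are:

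*(i)* an $O(n)$ algorithm for a common convex charging curve, which includes the model of their main result (Theorem 1);

*(ii)* as our main result, an exact $O(nK\log(2K)\log^2(nK))$ algorithm for station-dependent convex piecewise linear curves with $K$ pieces and common breakpoints, and an $O(nK^2\log^2(nK))$ algorithm without convexity (Theorem 2);

*(iii)* an exact $O(N\sqrt n\log N)$ algorithm for arbitrary nondecreasing piecewise linear curves with $N$ pieces in total (Theorem 3);

*(iv)* a reduction from the minimum-weight triangle problem to instances with station-dependent breakpoints and convex curves of at most two pieces (Theorem 4); and

*(v)* an exact $O(nL\log(nL))$ algorithm for convex piecewise linear curves with $L$ distinct slopes overall, which yields an approximation scheme for convex curves with positive, bounded, and efficiently invertible marginal costs (Theorem 5 and Corollary 1).

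Section 2 reviews earlier work. Section 3 states the model and the structure of optimal policies, Section 4 develops the exact algorithms and the reduction, and Section 5 extends the approach to general convex curves. Section 6 concludes. All proofs are in Appendix A1.

## 2 Literature review

With linear prices and no stopping costs, refueling along a path takes $O(n\log n)$ time (Khuller et al. (2007)), and indeed linear time (Lin et al. (2007)). Adding stopping costs gives lot sizing with inventory bounds. For that problem, Hwang and van den Heuvel (2012) obtain $O(n^2)$ time for concave costs and $O(n)$ time for nonspeculative fixed-charge costs. Their report of 2010 also gives $O(n\log n)$ time for general fixed-charge costs, and we do not improve on these bounds for linear curves. Overcharging costs fall outside these models because they are convex and depend on the current inventory.

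Nonlinear charging has mostly been studied in networks. Baum et al. (2019) give an exact labeling algorithm for an NP-hard routing problem with piecewise linear curves, and Merting et al. (2015) give an approximation scheme for routing with recharging. Pulyassary et al. (2023) consider $K$ pieces with common breakpoints and no fixed stopping costs. They obtain $O((nK)^6\log(nK))$ time on networks in which minimum-energy paths are also fastest. Both Baum et al. and Pulyassary et al. restrict charging decisions to breakpoints, and Lemma 2 is a version of that idea. On a path, it leads directly to an $O(nN)$ recursion, or $O(n^2K)$ with common breakpoints. We know of no subquadratic bound for station-dependent nonlinear curves. The fixed-route problem of Montoya et al. (2017) and Froger et al. (2019) includes detours that consume energy, which our results do not cover.

Several of our tools are borrowed. Theorem 1 is a short application of the algorithm of Wilber (1988), in the spirit of Aggarwal and Park (1993). Convex hulls were used for lot sizing by Wagelmans et al. (1992). Lemma 4 combines the candidate stack of Galil and Giancarlo (1989) with the simultaneous binary search of Overmars and van Leeuwen (1981). Lemma 5 is the offline dynamization method of Edelsbrunner and Overmars (1985), and the dyadic splitting of prefixes is familiar from Fenwick (1994). What is new here is the decomposition of the recharging problem into these structures, together with the reduction in Theorem 4.

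## 3 Vehicle recharging problem

An EV with battery capacity $Q$ starts empty at node $1$ and visits nodes $1,\dots,n+1$ in order. Traveling from $i$ to $i+1$ consumes $h_i\in(0,Q]$ units of energy. A *policy* specifies an amount $r_i\ge0$ to recharge at each node $i\le n$ so that the charge level stays in $[0,Q]$. Recharging $r$ units at station $i$ from level $q$ costs

$$c_i(r,q)=s_iI_{\{r>0\}}+F_i(q+r)-F_i(q),$$

where $s_i\ge0$ is the stopping cost and the *charging curve* $F_i:[0,Q]\to\mathbb R$ is continuous and nondecreasing. We seek a policy of minimum total cost.

The nonhomogeneous model of Sweda et al. (2017) has

$$F_i(q)=\gamma_iq+f_i\big((q-\alpha Q)^+\big), \tag{1}$$

with $\gamma_i\ge0$ and $f_i$ convex and increasing. In their base model, $s_i$, $\gamma_i$, and $f_i$ do not depend on $i$.

Running times count arithmetic operations and comparisons on real numbers, and logarithms in them are taken to be at least one. A piecewise linear curve is given by its sorted breakpoints, including $0$ and $Q$, and its slopes.

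### 3.1 Properties of optimal recharging policies

It is convenient to track the cumulative amount purchased. Let $d_i=h_1+\dots+h_{i-1}$ and $H=d_{n+1}$. Station $i$ can supply the units of energy in the *window* $W_i=[d_i,d_i+Q]$, at costs described by $G_i(x)=F_i(x-d_i)$.

**Definition 1** *A **plan** for $[0,x]$ consists of stations $i_1<\dots<i_\xi$ and points $0=y_0\le y_1\le\dots\le y_\xi=x$ such that each **leg** $[y_{t-1},y_t]$ lies in $W_{i_t}$. Its cost is*

$$\sum_{t=1}^{\xi}\big(s_{i_t}+G_{i_t}(y_t)-G_{i_t}(y_{t-1})\big).$$

*For $1\le t<\xi$, we call $y_t$ the **handover** from $i_t$ to $i_{t+1}$.*

**Lemma 1** *Every policy can be converted in $O(n)$ time into a plan for $[0,H]$ of no greater cost, and conversely.*

For piecewise linear curves, only finitely many handovers need to be considered. Let $g_i^-(x)$ and $g_i^+(x)$ be the left and right slopes of $G_i$, with $g_i^+(d_i+Q)=\infty$. Both ends of $W_i$ count as breakpoints of $G_i$.

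**Lemma 2** *Suppose that all curves are piecewise linear. There is an optimal plan for $[0,H]$ in which every leg has positive length and every handover $y$, from $i$ to $j$, is a breakpoint of $G_i$ or $G_j$. If all curves are convex, then in addition either $y=d_j$, or $y$ is a breakpoint of $G_i$ and*

$$g_i^-(y)\le g_j^+(y)<g_i^+(y). \tag{2}$$

## 4 Solution methods

We begin with the homogeneous case. We then give a single sweep for all piecewise linear instances and implement it efficiently in two ways.

### 4.1 Optimal policy for homogeneous charging curves

Sweda et al. (2017) show that, with identical stations, some optimal policy recharges only when the battery is empty. The problem is then a shortest path problem with $O(n^2)$ arcs. The arc costs satisfy a quadrangle inequality, so most arcs need not be examined.

**Theorem 1** *Suppose that each $F_i$ can be evaluated in constant time and that $G_i-G_j$ is nondecreasing on $W_i\cap W_j$ whenever $i<j$. Then an optimal policy can be found in $O(n)$ time. The monotonicity condition holds if $F_i(q)=\gamma_iq+F(q)$ with $F$ convex and $\gamma_1\ge\dots\ge\gamma_n$, and in particular for the base model.*

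### 4.2 Optimal policy algorithm for piecewise linear curves

With general stations, it may be optimal to recharge a battery that is not empty. Algorithm 1 therefore sweeps the cumulative purchase $x$ from $0$ to $H$. A station $j$ is *active* while the sweep is in its window. It holds a *label* $w_j$, which is the cost of a plan for $[0,x]$ with last leg at $j$, and a current slope $\sigma_j$. As $x$ increases, $w_j$ grows at rate $\sigma_j$. Let $E(x)$ be the set of stations $i$ for which $x$ is a breakpoint of $G_i$.

---

**Algorithm 1** Sweep for piecewise linear charging curves

*Initialize:* $x=0$; only station $1$ is active, with $w_1=s_1$ and $\sigma_1=g_1^+(0)$.

For each $x\in(0,H)$ with $E(x)\neq\emptyset$, in increasing order, advance to $x$ and do the following.

1. For each $i\in E(x)$, set $u_i=w_i$ (or $\infty$ if $x=d_i$) and $v_i=\min\{w_k:k<i,\ k\text{ active}\}$, where $\min\emptyset=\infty$.
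2. For each $i\in E(x)$, deactivate $i$. Unless $x=d_i+Q$, activate it with label $\min\{u_i,v_i+s_i\}$ and slope $g_i^+(x)$.
3. For each $i\in E(x)$ with $x>d_i$, set $w_j=\min\{w_j,u_i+s_j\}$ for all active $j>i$.

Advance to $H$ and return the smallest label.

---

The active stations satisfy $d_j<x\le d_j+Q$ in Step 1 and $d_j\le x<d_j+Q$ in Step 3. A pair $(i,x)$ with $i\in E(x)$ is an *event*. If the curves have $N$ pieces in total, there are at most $2N$ events, and sorting them takes $O(N\log N)$ time.

**Lemma 3** *Algorithm 1 returns the optimal cost, and an optimal policy can be recovered by backtracking. If all curves are convex, this remains true when $v_i$ is replaced by $\infty$ at every $x>d_i$, whether or not Step 3 is also restricted to stations $j$ with $g_i^-(x)\le\sigma_j<g_i^+(x)$.*

Updating every label explicitly takes $O(nN)$ time. To do better, we store labels implicitly. Consider a set of stations with fixed slopes and the following operations, issued at nondecreasing positions $x$:

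- $\mathrm{Read}(j)$ returns $w_j$.
- $\mathrm{Min}$ returns the smallest label in the set.
- $\mathrm{Offer}(U)$ sets $w_j=\min\{w_j,U+s_j\}$ for every member $j$.

A *block* is such a set with fixed membership. A *pool* is initially empty and also supports deletions and insertions, where an insertion specifies a label and a slope.

**Lemma 4** *Building a block with $m$ members and performing $M$ operations on it takes $O((m+M)\log(m+M))$ time.*

**Lemma 5** *A sequence of $M$ pool operations takes $O(M\log^2M)$ time, provided that the places of the insertions and deletions in the sequence are known in advance. Labels and offered values may be supplied online.*

### 4.3 Optimal policy for curves with common breakpoints

In (1), the threshold $\alpha Q$ belongs to the vehicle and is the same at every station. More generally, suppose that all curves are linear between the same levels $0=\theta_0<\dots<\theta_K=Q$, with arbitrary station-dependent slopes.

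These levels divide the active stations into $K$ groups of consecutive stations, according to the value of $x-d_j$. Every offer in Step 3 then goes to a union of whole groups, which allows the use of pools.

**Theorem 2** *Suppose that all curves are piecewise linear with common breakpoints $\theta_0,\dots,\theta_K$. If they are convex, an optimal policy can be found in*

$$O\big(nK\log(2K)\log^2(nK)\big)$$

*time. Without convexity, $O(nK^2\log^2(nK))$ time suffices.*

The input contains $nK$ slopes, so the first bound is optimal up to logarithmic factors. For model (1) with linear overcharging costs $f_i(z)=k_iz$, it is $O(n\log^2n)$ for arbitrary nonnegative $s_i$, $\gamma_i$, and $k_i$.

### 4.4 Optimal policy for curves with arbitrary breakpoints

When each station has its own breakpoints, an offer can split the active stations anywhere. Blocks of about $\sqrt n$ consecutive stations still save a polynomial factor.

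**Theorem 3** *If the curves are piecewise linear, not necessarily convex, with $N$ pieces in total, an optimal policy can be found in $O(N\sqrt n\log N)$ time.*

For a bounded number of pieces per station, this is $O(n^{3/2}\log n)$. The next theorem explains the gap between this bound and Theorem 2.

**Theorem 4** *Let $A,B,C$ be $m\times m$ matrices with entries in $[0,1/3)$, and let*

$$\mu=\min_{a,p,t}\,(A_{ap}+B_{at}+C_{pt}).$$

*In $O(m^2)$ time, one can compute a number $T$ and an instance with $n=3m^2+1$ stations whose optimal cost is $T+\mu$. Every curve has the form $F_i(q)=\gamma_iq+k_i(q-\alpha_iQ)^+$ with $\gamma_i,k_i\ge0$ and $0<\alpha_i<1$.*

After shifting and scaling the weights and giving absent edges a large weight, computing $\mu$ solves the minimum-weight triangle problem. An $O(n^c)$ recharging algorithm for these instances would thus solve that problem in $O(m^{2c})$ time. Hence the only change from $\alpha$ to $\alpha_i$ in (1) with linear $f_i$ turns a near-linear problem into one for which near-linear time would imply near-quadratic time for minimum-weight triangles.

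The triangle problem is equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams and Williams (2018)). Truly subcubic algorithms were found only recently (Alman and Vassilevska Williams (2026)), and the bounds known to us remain close to cubic. For example, Barouch Essayag and Zabokritskiy (2026) compute min-plus products in $O(m^{2.993})$ time. Theorem 4 is therefore a barrier to lowering the exponent $3/2$ substantially. It does not prove that this exponent is optimal.

## 5 Model extensions

Smooth curves, such as the exponential overcharging costs in the experiments of Sweda et al. (2017), can be approximated by rounding their marginal costs. Rounding produces station-dependent breakpoints but few distinct slopes, and this is enough to avoid the barrier above.

**Theorem 5** *Suppose that the curves are convex and piecewise linear, are given without redundant breakpoints, and use $L$ distinct slopes altogether. Then an optimal policy can be found in $O(nL\log(nL))$ time.*

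**Corollary 1** *Suppose that every $F_i$ is convex with slopes in a given interval $[\gamma,R\gamma]$, where $\gamma>0$. Suppose also that, given $i$ and $\sigma$, one can find in constant time the largest $q$ such that $F_i$ has slope at most $\sigma$ on $[0,q)$. For $0<\varepsilon\le1$, a policy costing at most $1+\varepsilon$ times the optimum can be found in $O(nL\log(nL))$ time, where*

$$L=1+\lceil\log_{1+\varepsilon}R\rceil=O(1+\varepsilon^{-1}\log R).$$

## 6 Conclusions and future work

Optimal recharging along a path takes linear time for a common convex curve, and near-linear time for station-dependent convex piecewise linear curves with common breakpoints. Arbitrary piecewise linear curves can be handled in subquadratic time, and station-dependent thresholds already make the problem encode minimum-weight triangles.

Two questions remain open. The first is whether fast min-plus multiplication can lower the exponent in Theorem 3. The second is whether natural families of smooth nonhomogeneous curves admit exact subquadratic algorithms; outside Theorem 1, we only approximate such instances.

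## Appendix A1: Supplemental proofs

### Proof of Lemma 1

Put $x_i=r_1+\dots+r_i$ and $x_0=0$. The vehicle reaches node $i$ with charge $x_{i-1}-d_i$ and leaves with charge $x_i-d_i$. A policy is therefore a nondecreasing sequence with $d_{i+1}\le x_i\le d_i+Q$, and a stop at $i$ costs $s_i+G_i(x_i)-G_i(x_{i-1})$. Replacing each $x_i$ by $\min\{x_i,H\}$ preserves feasibility and does not increase the cost. The remaining stops form a plan for $[0,H]$.

Conversely, a plan has $i_1=1$ because $0\in W_{i_1}$. Put $i_{\xi+1}=n+1$, and set $x_i=y_t$ for $i_t\le i<i_{t+1}$. Then

$$d_{i+1}\le d_{i_{t+1}}\le y_t\le d_{i_t}+Q\le d_i+Q,$$

so this is a policy. Its cost is that of the plan, less the stopping costs of any legs of length zero. ∎

### Proof of Lemma 2

There are finitely many station sequences, and each has a compact set of feasible handovers. Hence optimal plans exist. Among those with the fewest legs, choose one that maximizes $\sum_ty_t$. All its legs have positive length, since a leg of length zero could be deleted.

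Let $y$ be a handover from $i$ to $j$. Then $d_i<y<d_j+Q$. If $y<d_i+Q$, we can move $y$ slightly to the right, which changes the cost at rate $g_i^+(y)-g_j^+(y)$. By the choice of the plan, this rate is positive. Thus $g_j^+(y)<g_i^+(y)$, and by convention this also holds when $y=d_i+Q$. If $y>d_j$, we can move $y$ slightly to the left, so optimality gives $g_i^-(y)\le g_j^-(y)$.

Suppose now that $y$ is not a breakpoint of $G_j$, or that $G_j$ is convex and $y>d_j$. In either case $y>d_j$ and $g_j^-(y)\le g_j^+(y)$, so (2) holds. In particular, $g_i^-(y)<g_i^+(y)$, and $y$ is a breakpoint of $G_i$. ∎

### Proof of Lemma 3

Every label is finite, because station $i-1$ is active in Step 1 when $x=d_i$. By induction, $w_j$ is always the cost of a plan for $[0,x]$ with last leg at $j$. Indeed, advancing extends that leg, while Steps 2 and 3 either keep the plan or append a leg of length zero to a plan that ends at an earlier station. The returned value is therefore at least the optimum.

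For the reverse inequality, take the plan from Lemma 2 and let $\kappa_t$ be the cost of its first $t$ legs. We show that $w_{i_t}\le\kappa_t$ when the sweep arrives at $y_t$. Steps 2 and 3 never increase the label of a station that stays active, so the claim holds for $t=1$.

Assume it for some $t<\xi$, and write $i=i_t$, $j=i_{t+1}$, and $y=y_t$. Station $i$ is active in Step 1 at $y$, and $j$ is active after Step 2.

- If $y$ is a breakpoint of $G_j$, then $v_j\le w_i$, and Step 2 gives $w_j\le\kappa_t+s_j$.
- If $y$ is a breakpoint of $G_i$, Step 3 gives the same inequality.

Between $y$ and $y_{t+1}$, the label $w_j$ increases by at most $G_j(y_{t+1})-G_j(y)$. This proves the claim for $t+1$.

For convex curves, Lemma 2 shows that the first case is needed only when $y=d_j$. Otherwise, the second case applies and (2) holds with $\sigma_j=g_j^+(y)$. This justifies both restrictions.

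To recover the plan, store each value read in Step 1 in a record containing $x$, the station that supplied the value, and a pointer to the record of the preceding handover. Each label carries a pointer to the record of its last handover. All structures below compute labels as minima of explicit candidates, so they carry these pointers at no extra asymptotic cost. Backtracking and Lemma 1 then give a policy in $O(n)$ time. ∎

### Proof of Lemma 4

Let the block be built at position $x_0$ with labels $w_j^0$. Record an offer $U$ made at position $b$ as the point $(b,U)$. At the current position $x$,

$$w_j=\min\Big\{w_j^0+\sigma_j(x-x_0),\ \ s_j+\min_{(b,U)}\big[U+\sigma_j(x-b)\big]\Big\}. \tag{3}$$

*Reading a label.* The inner minimum is attained at a vertex of the lower convex hull of the offers. Their abscissas arrive in nondecreasing order, so Graham's scan maintains this hull in an array in constant amortized time. A binary search then evaluates (3).

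*The smallest label.* The minimum over $j$ of the first term in (3) is the lower envelope of $m$ fixed lines. We build it in $O(m\log m)$ time and query it by binary search. In the same way, build the concave function

$$\varphi(z)=\min_j\,(s_j+\sigma_jz),\qquad z\in\mathbb R.$$

Associate with each offer the function $e(x)=U+\varphi(x-b)$, which can be evaluated in $O(\log m)$ time. The minimum over $j$ of the second term in (3) is the lower envelope of these functions, so it remains to maintain that envelope.

Let $e'$ belong to an earlier offer $(b',U')$, so that $b'\le b$. By concavity of $\varphi$, the difference $e-e'$ is nondecreasing. Hence there is a *crossing* $\chi\in[-\infty,\infty]$ with $e\le e'$ to its left and $e\ge e'$ to its right.

*Computing a crossing in $O(\log m)$ time.* If $b=b'$, compare $U$ with $U'$. Otherwise, let $\tau=(U-U')/(b-b')$. For a line $s+\sigma z$ appearing in $\varphi$,

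$$U+s+\sigma(x-b)\le U'+s+\sigma(x-b')\iff\sigma\ge\tau.$$

Let $P(x)$ be the minimum of the left side over the lines with $\sigma>\tau$. Let $P'(x)$ be the minimum of the right side over the lines with $\sigma\le\tau$. Then $P\ge e$, $P'\ge e'$, and $\min\{P,P'\}=\min\{e,e'\}$.

If the first set of lines is empty, take $\chi=-\infty$, and if the second is empty, take $\chi=\infty$. Otherwise, $\bar P(x)=P(x)-\tau x$ is increasing, $\bar P'(x)=P'(x)-\tau x$ is nonincreasing, and they meet at exactly one point. That point is a crossing $\chi$.

The vertices of $P$ and $P'$ are translates of two contiguous parts of the vertex array of $\varphi$, found by binary search for $\tau$. Let $z$ and $z'$ be the median remaining vertices of $P$ and $P'$. By monotonicity:

- if $\bar P(z)\le\bar P'(z')$, then $\bar P\le\bar P'$ at $\min\{z,z'\}$, so $\chi\ge\min\{z,z'\}$;
- otherwise, $\bar P>\bar P'$ at $\max\{z,z'\}$, so $\chi<\max\{z,z'\}$.

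In either case we learn on which side of one median $\chi$ lies, and we discard half of that vertex list. Once a list is exhausted, we know the linear piece of that function containing $\chi$. An ordinary binary search of the other list against this line finds $\chi$.

*Maintaining the envelope.* Store the envelope as a stack of offers with consecutive intervals covering $\mathbb R$, with the leftmost on top. To add $e$, pop the top function $e'$ as long as its interval has a finite right end $\rho$ with $e(\rho)\le e'(\rho)$. Since $e-e'$ is nondecreasing, $e\le e'$ on every popped interval.

The difference between $e$ and the old envelope is a maximum of nondecreasing functions and so is nondecreasing. Therefore $e$ cannot improve the envelope to the right of the remaining top interval. Compute the crossing of $e$ with the top function, clip it to that interval, and assign everything to its left to $e$. Discard any offer whose interval becomes empty.

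Each offer is popped at most once, so an insertion takes $O(\log m)$ amortized time. A query is a binary search in the stack followed by one evaluation of $\varphi$. ∎

### Proof of Lemma 5

Number the operations $1,\dots,M$. The lifetime of a member consists of the operations after its insertion, up to and including its deletion if there is one. Partition each lifetime into $O(\log M)$ dyadic intervals.

Just before a dyadic interval begins, build a block from the members assigned to it. The current label of each member comes either from its insertion or from a Read on its preceding block. Discard the block once its interval has ended and these labels have been passed on.

Each operation lies in $O(\log M)$ dyadic intervals, whose blocks partition the current members. Forward each Offer and Min to all of these blocks, and each Read to the relevant one. The total size of the blocks and the total number of block operations are both $O(M\log M)$. Lemma 4 gives the bound. ∎

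### Proof of Theorem 1

Take any plan for $[0,H]$. For $t=1,\dots,\xi-1$ in turn, move $y_t$ down to $d_{i_{t+1}}$. This is feasible because, at that moment, $y_{t-1}=d_{i_t}<d_{i_{t+1}}$. The move stays in $W_{i_t}\cap W_{i_{t+1}}$ and does not increase the cost, since $G_{i_t}-G_{i_{t+1}}$ is nondecreasing there. It thus suffices to find a shortest path from $1$ to $n+1$ using arcs $(i,k)$ with $0<d_k-d_i\le Q$ and costs $s_i+G_i(d_k)-G_i(d_i)$.

For all $i<k$, define

$$\omega(i,k)=\Lambda\,(d_k-d_i-Q)^++s_i+G_i(\min\{d_k,d_i+Q\})-G_i(d_i),$$

where $\Lambda$ is sufficiently large. We treat $\Lambda$ symbolically by comparing its coefficients first. A feasible path exists, so a shortest path under $\omega$ uses only feasible arcs.

Wilber (1988) finds such a path in $O(n)$ time, provided that weights can be evaluated in constant time and

$$\omega(i,k)+\omega(j,\ell)\le\omega(i,\ell)+\omega(j,k)\qquad\text{for all } i<j<k<\ell. \tag{4}$$

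We verify (4) in three cases.

- If $d_\ell-d_i\le Q$, then (4) says $(G_i-G_j)(d_k)\le(G_i-G_j)(d_\ell)$, which holds by assumption.
- If $d_k-d_j\ge Q$, each of the four weights is a function of its first argument plus a function of its second. Hence equality holds.
- Otherwise, $d_k-d_j<Q<d_\ell-d_i$. The lengths $d_k-d_i$ and $d_\ell-d_j$ lie strictly between these two lengths and have the same sum. The coefficient of $\Lambda$ is then strictly smaller on the left side of (4).

Finally, if $F_i(q)=\gamma_iq+F(q)$, then $G_i(x)-G_j(x)$ equals a constant plus

$$(\gamma_i-\gamma_j)x+F(x-d_i)-F(x-d_j).$$

For $i<j$, this is nondecreasing when $\gamma_i\ge\gamma_j$ and $F$ is convex. ∎

### Proof of Theorem 2

Say that an active station is in *band* $k$ while it uses the piece $[\theta_{k-1},\theta_k]$ of its curve. Thus $j$ is in band $k$ when $\theta_{k-1}<x-d_j\le\theta_k$ in Step 1, and when $\theta_{k-1}\le x-d_j<\theta_k$ in Step 3.

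Consider an event with $x=d_i+\theta_p$. Since $d_1<\dots<d_n$, we have $j>i$ exactly when $x-d_j<\theta_p$. It follows that:

*(a)* in Step 3, the active stations after $i$ are exactly those in bands $1,\dots,p$;

*(b)* in Step 1, the active stations before $i$ are exactly those in bands $p+1,\dots,K$.

There are $O(nK)$ events. Their order, and hence the schedule of all pool operations below, depends only on the $d_i$ and $\theta_p$. Lemma 5 therefore applies.

*General curves.* Keep one pool for each band. By (a) and (b), each event requires $O(K)$ pool operations. The total time is $O(nK^2\log^2(nK))$.

*Convex curves.* Keep one pool for each of the $O(K)$ dyadic intervals of band indices. A station in band $k$ has a copy in each of the $O(\log(2K))$ pools whose interval contains $k$. All copies have the station's current slope, and we maintain the invariant that its label is the minimum of the labels of its copies. Implement the steps as follows.

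1. Obtain $u_i$ by reading all copies of $i$. By Lemma 3, $v_i$ is needed only at $x=d_i$. There every active station precedes $i$, so $v_i$ is the minimum over all pools.
2. Delete the old copies of $i$. If $i$ is to be active, insert new copies with its new label and slope.
3. Partition $\{1,\dots,p\}$ into $O(\log(2K))$ dyadic intervals, and offer $u_i$ to their pools. By (a), this reaches exactly one copy of each active $j>i$ and no other copy.

These operations preserve the invariant. Apart from the minima over all pools, each event uses $O(\log(2K))$ operations. A minimum over all pools uses $O(K)$ operations and is taken at most $n$ times, including the final one at $H$. The total is $O(nK\log(2K))$ pool operations, and Lemma 5 gives the stated time. ∎

### Proof of Theorem 3

Divide the stations into groups of at most $\lceil\sqrt n\rceil$ consecutive stations, with $O(\sqrt n)$ groups in all. Store the active members of each group in a block.

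An event of station $i$ requires a constant number of the following tasks: reading $w_i$, minimizing over active stations before $i$, deactivating or activating $i$, and making an offer to active stations after $i$. For the group containing $i$, read all labels, perform the task explicitly, and rebuild the block. Every other group lies entirely before or entirely after $i$, so it needs at most one Min or Offer.

Over the $O(N)$ events, the total size of the blocks built and the total number of block operations are $O(N\sqrt n)$. Since $N\ge n$, Lemma 4 gives $O(N\sqrt n\log N)$ time. ∎

### Proof of Theorem 4

Define

$$Z=2m^2,\qquad D=m^2+3m+1,\qquad T=(m+1)D+m,$$

$$b_p=Z+pD\ \ (0\le p\le m),\qquad Q=H=Z+(m+2)D,\qquad \psi(t)=(2m+2)t-t^2.$$

For $1\le t\le m$ we have $\psi(t)\le\psi(m)=D-m-1$. With $a,p,t$ ranging over $1,\dots,m$, the stations are as follows.

| Station | Position | Stopping cost | Slope of $G$ |
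|---|---|---|---|
| origin | $0$ | $0$ | $0$ up to $b_0$, then $T+1$ |
| $\mathcal A(a,p)$ | $2m(a-1)+p$ | $pD+m-a+A_{ap}$ | $0$ up to $b_p$, then $T+1$ |
| $\mathcal B(a,t)$ | $2m(a-1)+m+t$ | $a+t^2+B_{at}$ | $2m+2-2t$ |
| $\mathcal C(p,t)$ | $b_p+t$ | $(m+1-p)D-\psi(t)+C_{pt}$ | $0$ |

The positions are distinct integers in $[0,H)$, all costs are nonnegative, and the curves have the required form. Every $\mathcal B$-station has slope at least $2$. The $\mathcal C$-stations come last, and $\mathcal B(a',t)$ follows $\mathcal A(a,p)$ exactly when $a'\ge a$.

*Upper bound.* Use the origin, $\mathcal A(a,p)$, $\mathcal B(a,t)$, and $\mathcal C(p,t)$, with handovers $b_0$, $b_p$, and $b_p+t$. This plan costs $T+A_{ap}+B_{at}+C_{pt}$. Hence the optimum is at most $T+\mu<T+1$.

*Lower bound.* Take an optimal plan as in Lemma 2. All its handovers are integers, so it never uses the slope $T+1$. Thus the leg of the origin ends by $b_0$, and a leg of any $\mathcal A(a,p)$ ends by $b_p$.

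Let $p'$ be the largest second index of an $\mathcal A$-station used, or $0$ if none is used. The $\mathcal A$-legs cost at least $p'D$. Everything beyond $b_{p'}$ and before the first $\mathcal C$-leg is covered by $\mathcal B$-legs. If there were no $\mathcal C$-leg, the cost would be at least

$$p'D+2(m+2-p')D\ge(m+4)D>T+1.$$

So let $\mathcal C(p,t)$ supply the first $\mathcal C$-leg. This leg begins at or after $b_p+t$ and costs at least $(m-p)D+m+1$. If $p'>p$, the total cost is at least

$$(p+1)D+(m-p)D+m+1=T+1.$$

If $p'<p$, it is at least

$$p'D+2(p-p')D+(m-p)D+m+1\ge T+1.$$

Therefore $p'=p$, and the plan uses some station $\mathcal A(a,p)$.

The interval $(b_p,b_p+t)$ is covered by $\mathcal B$-legs. They come after the leg of $\mathcal A(a,p)$, so their first indices are at least $a$. Let $\mathcal B(a',t')$ have the smallest slope among them. Together they cost at least

$$a'+t'^2+B_{a't'}+(2m+2-2t')t.$$

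Adding the stopping costs of $\mathcal A(a,p)$ and $\mathcal C(p,t)$ shows that the plan costs at least

$$T+(a'-a)+(t-t')^2+A_{ap}+B_{a't'}+C_{pt}.$$

This is less than $T+1$, which forces $a'=a$ and $t'=t$. The cost is then at least $T+\mu$. ∎

### Proof of Theorem 5

Each curve has at most $L$ pieces, so there are $O(nL)$ events. For each slope $\sigma$, keep a balanced binary tree with leaves $1,\dots,n$. Leaf $j$ is present when $j$ is active with $\sigma_j=\sigma$. It stores $w_j-\sigma x$, which does not change as the sweep advances.

Each node stores the smallest value and the smallest stopping cost among the present leaves below it, together with a pending offer. To apply an offer $U$ at position $x$ to a whole subtree, put $\hat U=U-\sigma x$. Replace the node's smallest value by the minimum of itself and $\hat U$ plus the smallest stopping cost. Replace its pending offer by the minimum of itself and $\hat U$. Pending offers are pushed to the children whenever a node is traversed, in particular before a leaf is read, inserted, or removed. Each of these operations, and each offer to a suffix of the leaves, takes $O(\log n)$ time.

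Run Algorithm 1 with both restrictions from Lemma 3. At $x=d_i$, obtain $v_i$ from the $L$ roots. In Step 3, make a suffix offer in each tree whose slope lies in $[g_i^-(x),g_i^+(x))$. By convexity, these intervals are disjoint over the breakpoints of $G_i$, so station $i$ makes at most $L$ offers in total. There are thus $O(nL)$ tree operations. Including initialization and sorting, the time is $O(nL\log(nL))$. ∎

### Proof of Corollary 1

Let $\lambda_\ell=\gamma(1+\varepsilon)^\ell$ for $0\le\ell<L$, so that $\lambda_{L-1}\ge R\gamma$. For each station, find the largest level up to which its slope is at most $\lambda_\ell$, for every $\ell$. These levels define a convex piecewise linear curve $\hat F_i$ whose slope is that of $F_i$ rounded up to the next $\lambda_\ell$. The construction takes $O(nL)$ time, and

$$F_i'\le\hat F_i'\le(1+\varepsilon)F_i'$$

almost everywhere. Integrating over the charged intervals shows that the rounded cost of every policy lies between its true cost and $1+\varepsilon$ times its true cost. An optimal policy for the rounded curves, computed by Theorem 5, therefore has the stated guarantee. ∎
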